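# On the Takeuchi information criterion in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Takeuchi information criterion predicts a generalization gap of $\operatorname{Tr}(\mathbf H^{-1}\mathbf C)/N$, where $\mathbf H$ is the Hessian of the expected loss and $\mathbf C$ is the covariance of the gradients. We prove this formula, with its exact constant, for convex losses in any dimension, after one change to training: a vanishing fraction of the samples receive geometrically decreasing weights, and a negligible ridge term breaks ties. The resulting minimizer matches, to first order, a Newton step taken with the true Hessian. We assume only that curvature and noise vary little near the optimum. The losses may be nonsmooth, the empirical Hessian need not concentrate, and the condition number enters only through its logarithm. The change is necessary: under the same assumptions, the ordinary minimizer can have constant excess risk for every ridge parameter. We also show how to estimate the criterion from the training set without second derivatives.

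## 1 Introduction

A learning problem consists of a loss $\ell(\theta,x)$, with $\theta\in\mathbb R^d$, and a distribution over $x$. Given $N$ independent samples, the expected loss and the training loss are

$$f(\theta)=\mathbb E\,\ell(\theta,x),\qquad \hat f(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,x_i).$$

Let $\theta^*$ minimize $f$. We want to know two things about a trained parameter $\hat\theta$: its excess risk $f(\hat\theta)-f(\theta^*)$ and its generalization gap $f(\hat\theta)-\hat f(\hat\theta)$.

When $d$ is fixed and $N\to\infty$, both are determined by the Hessian $\mathbf H$ and the gradient covariance $\mathbf C$ at $\theta^*$. The minimizer of $\hat f$ behaves like the Newton step $\theta^*-\mathbf H^{-1}\nabla\hat f(\theta^*)$. On average and to first order, this gives

$$\text{excess risk}\approx\frac{\operatorname{Tr}(\mathbf H^{-1}\mathbf C)}{2N},\qquad \text{gap}\approx\frac{\operatorname{Tr}(\mathbf H^{-1}\mathbf C)}{N}.\tag{1}$$

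The second formula is the information criterion of Takeuchi (1976), or TIC. For convex losses, (1) requires no smoothness of the individual losses (Haberman, 1989; Niemiro, 1992; Hjort and Pollard, 1993). The proofs use the fact that pointwise convergence of convex functions is locally uniform, and this fact has no dimension-free version.

Thomas et al. (2020) argued that the interaction of $\mathbf H$ and $\mathbf C$ governs optimization and generalization well outside this regime, and they observed that the TIC tracks the gap of overparametrized models. Their Newton method is given the true Hessian, and their TIC is computed on test data. This raises a basic question: do noise and curvature near the optimum suffice to give (1) when the dimension is arbitrary and neither matrix is known?

We answer this question for convex losses. Our contributions are the following.

- For the ordinary minimizer the answer is no, whatever the ridge parameter (Proposition 1).
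- For a *tapered* minimizer, defined by one convex program with fixed sample weights, the answer is yes. It reproduces the Newton step, including under constraints and penalties (Theorem 2), and it satisfies both formulas in (1) (Theorem 5).
- For smooth losses, the required sample size is optimal among all estimators up to a power of a logarithm (Corollary 3 and Proposition 4).
- The TIC can be estimated with vanishing relative error from the training set alone (Proposition 6).

Proofs are collected in the appendix. We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$.

## 2 Information matrices near the optimum: definitions, examples, and limits

Each $\ell(\cdot,x)$ is a finite convex function on $\mathbb R^d$, integrable in $x$, and $\nabla\ell$ denotes a fixed choice of subgradient. We assume measurability throughout.

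We allow a known closed convex penalty $\Omega$, which may encode constraints, and let $\theta^*$ minimize $f+\Omega$. Define

$$\mathbf H=\nabla^2f(\theta^*),\qquad \zeta(x)=\nabla\ell(\theta^*,x)-\nabla f(\theta^*),\qquad \mathbf S=\mathbb E\,\zeta\zeta^\top,\qquad \tau=\operatorname{Tr}(\mathbf H^{-1}\mathbf S).$$

We assume that $\mathbf H\succ0$ and $0<\tau<\infty$. When $\Omega=0$, the centered covariance $\mathbf S$ equals $\mathbf C$. We use the norms $\|v\|_{\mathbf H}^2=v^\top\mathbf Hv$ and $\|g\|_*^2=g^\top\mathbf H^{-1}g$.

### 2.1 Variation of curvature and noise

Formula (1) evaluates both matrices at a single point. It is therefore natural to ask that they change little at distance $\sqrt{\tau/N}$, which is the size of the Newton step. Fix $R\in[1,\infty]$ and an integer $m\ge1$, and let

$$\mathcal B=\big\{\theta:\|\theta-\theta^*\|_{\mathbf H}\le R\sqrt{\tau/N}\big\}.$$

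**Curvature condition.** The function $f$ is differentiable on $\mathcal B$, and for all $\theta,\theta'\in\mathcal B$,

$$\|\nabla f(\theta)-\nabla f(\theta')-\mathbf H(\theta-\theta')\|_*\le\beta\,\|\theta-\theta'\|_{\mathbf H}.\tag{C}$$

**Noise condition.** For some $\omega\ge1/m$ and every $\theta\in\mathcal B$,

$$\mathbb E\sup_{\substack{\theta'\in\mathcal B\\ \|\theta'-\theta\|_{\mathbf H}\le2\|\zeta(x)\|_*/m}}\|\nabla\ell(\theta',x)-\nabla\ell(\theta^*,x)\|_*^2\le\omega^2\big(\tau+N\|\theta-\theta^*\|_{\mathbf H}^2\big).\tag{N}$$

Condition (C) concerns the expected loss only. Condition (N) expresses mean-square continuity of the gradient. Its supremum covers only the distance by which one sample out of $m$ moves a Newton step, and $m$ will be close to $N$. Both conditions are invariant under linear changes of coordinates. Outside $\mathcal B$ we assume nothing beyond convexity.

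The coordinates matter only through the number

$$J_0=\log_2\frac{\lambda_{\max}(\mathbf H)D^2N^2}{\tau},\qquad\text{where}\quad D^2=\|\theta^*\|_2^2+\frac{\tau}{N\lambda_{\min}(\mathbf H)}.$$

If $\lambda_{\max}(\mathbf H)$, $D$ and $1/\tau$ are at most polynomial in $N$, then $J_0=O(\log N)$.

**Example 1 (Smooth losses).** Call the losses *$L$-smooth* if $\|\nabla\ell(\theta,x)-\nabla\ell(\theta',x)\|_*\le L\|\theta-\theta'\|_{\mathbf H}$ for all $\theta,\theta',x$. The constant $L\ge1$ compares the curvature of one sample with the average curvature. If $\beta\le1/2$, then (N) holds in any dimension with

$$\omega^2=\max\{3L/N,\ 8L^2/m^2\}.$$

**Example 2 (Median regression).** Let $\ell(\theta,(a,y))=|y-a^\top\theta|$, where $y=a^\top\theta^*+e$. The error $e$ is integrable and independent of $a$. It has median zero and a bounded Lipschitz density that is positive at zero. Suppose that $\mathbb Eaa^\top\succ0$ and that $\mathbb E(a^\top v)^4\le c\,(\mathbb E(a^\top v)^2)^2$ for all $v$. Then

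$$\beta=O\big(R\sqrt{d/N}\big),\qquad\omega^2=O\big(\sqrt{d/N}+d/m\big),$$

with constants depending on $c$ and the density. Here the empirical Hessian is zero wherever it exists.

### 2.2 These conditions do not control the ordinary minimizer

**Proposition 1 (Failure of comparable weights).** *Let $N\ge4$. Fix weights $p_1,\dots,p_N\ge0$ that sum to one, and let $p$ be the smallest nonzero weight. There is a problem with $\Omega=0$, in dimension polynomial in $N/p$, with the following properties.*

1. *The losses are convex and $2$-smooth, $\tau=1$, condition (C) holds with $R=\infty$ and $\beta=1/N$, and $J_0\le2\log_2(16N/p)$.*
2. *With probability at least $0.99$, for every $\lambda\ge0$, every minimizer of $\sum_ip_i\ell(\theta,x_i)+\frac\lambda2\|\theta\|_2^2$ has excess risk at least $1/8$. For uniform weights and $\lambda\le1$, its gap is also at least $1/8$.*

Thus the TIC can equal $1/N$ while the gap stays constant, on a problem whose expected loss is almost exactly quadratic.

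Overfitting of convex empirical minimizers was discovered by Shalev-Shwartz et al. (2009) and sharpened by Feldman (2016). We borrow from Burla and Livni (2026) the idea of letting the linear noise encode the sample and point to a bad direction. Our example adds smooth losses and nearly constant population curvature.

The proposition also shows what a remedy must look like. Fixed weights that work for all problems up to a given value of $J_0$ must include a nonzero weight below $16N\cdot2^{-J_0/2}$.

## 3 Optimization without the Hessian

### 3.1 The tapered minimizer

Choose integers $J,m\ge1$ with $Jm<N$, and a number $\lambda>0$. Split the sample into a main block of size $N-Jm$, numbered $0$, and blocks $1,\dots,J$ of size $m$. Give every sample in block $j$ the weight $w_i=2^{-j}$, and let $W=\sum_iw_i$. The tapered minimizer is

$$\hat\theta=\arg\min_\theta\ \frac1W\sum_{i=1}^Nw_i\,\ell(\theta,x_i)+\Omega(\theta)+\frac\lambda2\|\theta\|_2^2.\tag{2}$$

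We require

$$2^{-J}\lambda_{\max}(\mathbf H)\le\lambda\le\frac{\tau}{N^2D^2}.\tag{3}$$

This interval is nonempty when $J\ge J_0$, and the ratio of its endpoints doubles with each additional block.

We compare $\hat\theta$ with the Newton step of an oracle that knows both $\theta^*$ and $\mathbf H$:

$$\theta^\circ=\arg\min_\theta\ \nabla\hat f(\theta^*)^\top(\theta-\theta^*)+\tfrac12\|\theta-\theta^*\|_{\mathbf H}^2+\Omega(\theta).$$

The oracle uses all $N$ samples with equal weights.

### 3.2 General convex losses

**Theorem 2 (Equivalence with the Newton step).** *There is an absolute constant $c_0>0$ with the following property. Assume (C), (N) and (3), and suppose that*

$$\varepsilon^2:=\beta^2+\frac{Jm}{N}+\omega\Big(\frac{J^2N}{m}+\frac{N^2}{m^2}\Big)\le c_0.\tag{4}$$

*Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim R^{-2}$ such that*

$$\mathbb E\big[\|\hat\theta-\theta^\circ\|_{\mathbf H}^2;\mathcal E\big]\lesssim\varepsilon^2\,\frac\tau N.$$

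*If $R=\infty$, then $\mathcal E$ has probability one.*

When $\Omega=0$, we have $\mathbb E\|\theta^\circ-\theta^*\|_{\mathbf H}^2=\tau/N$, so $\varepsilon$ is a relative error.

The parameters can be chosen from $N$ alone. Take $J=\lceil\log^2N\rceil$, $m=\lfloor N/J^2\rfloor$ and $\lambda=2^{-J/2}$. Consider any sequence of problems in which $\lambda_{\max}(\mathbf H)$, $D$ and $1/\tau$ grow at most polynomially. Then (3) holds for large $N$, and

$$\beta\to0\quad\text{and}\quad\omega\log^8N\to0\qquad\Longrightarrow\qquad\varepsilon\to0.$$

No condition is placed on $d$.

**Why the weights help.** Start from an objective in which every block has the curvature of the expected loss. Replace the blocks by their empirical versions one at a time, heaviest first. The blocks not yet replaced have about the same total weight as the current one. They therefore supply strong convexity in the unknown norm $\|\cdot\|_{\mathbf H}$, at the scale needed for that replacement. To bound the movement of the minimizer, we then need only one good affine minorant of the current block. By the last block, the required strong convexity is so small that the ridge term provides it.

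The argument combines Lindeberg's replacement method with cross-fitting (Schick, 1986; Chernozhukov et al., 2018), which appears only in the proof. Fresh batches at geometrically changing scales also occur in the golfing scheme of Gross (2011) and in the iterative localization of Feldman et al. (2020). The latter regularizes in a norm known to the algorithm.

### 3.3 Smooth losses

**Corollary 3 (Sufficient sample size).** *Suppose the losses are $L$-smooth and that (C) and (3) hold. Take $m=\lceil L^{1/6}N^{5/6}\rceil$. If $\beta$ and $LJ^6/N$ are below an absolute constant, then Theorem 2 applies with*

$$\varepsilon\lesssim\beta+(LJ^6/N)^{1/12}.$$

**Proposition 4 (Necessary sample size).** *For every $L\ge2$ and $N\ge1$, there is a family of problems with convex $L$-smooth losses, $\tau=1$, $\beta=0$, $R=\infty$ and*

$$J_0\le3N/L+2\log_2N+2,$$

*such that every estimator has excess risk at least $1/2$ with probability at least $0.4$ on some member of the family.*

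So when $J_0\ge4\log_2(2N)$, order $LJ_0$ samples are necessary even for small excess risk. If $\beta\to0$, then $N\gg LJ_0^6$ samples suffice to match the oracle.

Earlier expansions of empirical minimizers in growing dimension restrict $d$ relative to $N$ and control an empirical process (Portnoy, 1985; He and Shao, 2000; Spokoiny, 2012). Ostrovskii and Bach (2021) obtain the rate $\tau/N$ up to a constant, using self-concordance of the individual losses and concentration of the empirical Hessian. Proposition 1 shows that the ordinary minimizer needs some additional assumption of this kind.

Stochastic approximation also attains the classical rate (Polyak and Juditsky, 1992; Frostig et al., 2015; Li et al., 2022). The closest recent work is that of Jiang and Pananjady (2026), who obtain instance-optimal rates up to constant factors for smooth problems. Their sample-size requirement is polynomial in the condition number, measured in the norm that the method uses. For non-quadratic objectives it also contains dimension factors. Theorem 2 gives the exact leading term, allows nonsmooth losses, and does not require a good norm to be known.

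## 4 Generalization

Throughout this section, $\Omega=0$.

### 4.1 The Takeuchi formula

Let $Z=\|\nabla\hat f(\theta^*)\|_*^2$. Its mean is exactly $\operatorname{Tr}(\mathbf H^{-1}\mathbf C)/N$.

**Theorem 5 (Excess risk and generalization gap).** *Under the assumptions of Theorem 2,*

$$f(\hat\theta)-f(\theta^*)=\tfrac12Z+r_1,\qquad\hat f(\hat\theta)-\hat f(\theta^*)=-\tfrac12Z+r_2,$$

*where $\mathbb E[\,|r_1|+|r_2|\,;\mathcal E]\lesssim\varepsilon\tau/N$. Consequently,*

$$f(\hat\theta)-\hat f(\hat\theta)=\big[f(\theta^*)-\hat f(\theta^*)\big]+Z+r_1-r_2,$$

*and the bracket has mean zero. In particular, if $R=\infty$, then*

$$\mathbb E\big[f(\hat\theta)-f(\theta^*)\big]=(1+O(\varepsilon))\frac{\operatorname{Tr}(\mathbf H^{-1}\mathbf C)}{2N},\qquad\mathbb E\big[f(\hat\theta)-\hat f(\hat\theta)\big]=(1+O(\varepsilon))\frac{\operatorname{Tr}(\mathbf H^{-1}\mathbf C)}{N}.$$

Here $\hat f$ is the ordinary, unweighted training loss. For finite $R$ the statement is restricted to $\mathcal E$, since we have no bound on the loss outside $\mathcal B$.

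As an illustration, take the problem that Proposition 1 gives for uniform weights. The ordinary minimizer has gap at least $1/8$ with probability $0.99$. Tapering $O(N^{5/6}\log N)$ samples brings the expected gap down to $(1+o(1))/N$.

Naganuma et al. (2026) study the TIC for networks near the neural tangent regime. Vary et al. (2026) bound the risk of preconditioned SGD through a related effective dimension. To our knowledge, Theorem 5 is the first two-sided version of (1) for general convex losses with no restriction on dimension.

### 4.2 Estimating the TIC from the training set

Substituting the empirical Hessian into the TIC is not possible in Example 2. We use instead the connection with cross-validation that Stone (1977) found in fixed dimension.

Let $N$ be even. Pair the samples, and use independent fair coins to send one member of each pair to each of two halves. Let $\hat f^\pm$ be the unweighted losses of the halves, and let $\hat\theta^\pm$ be their tapered minimizers. Set

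$$T=\tfrac14\big[\hat f^-(\hat\theta^+)-\hat f^+(\hat\theta^+)+\hat f^+(\hat\theta^-)-\hat f^-(\hat\theta^-)\big].$$

Let $\bar T$ be the average of $T$ over $B$ independent draws of the coins.

**Proposition 6 (Hessian-free TIC).** *Suppose the assumptions of Theorem 2 hold for sample size $N/2$, and that $\mathbb E\|\zeta\|_*^4\le\chi\tau^2$. Then there is an event $\mathcal E'$ with $\mathbb P(\mathcal E'^c)\lesssim B/R^2$ such that*

$$\mathbb E\Big[\Big|\bar T-\frac\tau N\Big|;\mathcal E'\Big]\lesssim\Big(\varepsilon+\sqrt{\chi/N}+\frac1{\sqrt B}\Big)\frac\tau N.$$

## 5 Conclusion and open questions

For convex losses, noise and curvature near the optimum determine the excess risk and the generalization gap of the tapered minimizer, in any dimension. They do not determine these quantities for the ordinary minimizer.

Several questions remain. The power of $J_0$ in the optimal sample size lies between one and six. Our analysis concerns the exact solution of (2), and we have not studied how quickly first-order methods reach a sufficiently accurate one. Finally, the proof uses convexity of each loss, so it does not cover the neural networks in the experiments of Thomas et al. (2020).

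## A Proofs

### A.1 The two examples

**Example 1.** A convex $L$-smooth loss satisfies

$$\|\nabla\ell(\theta,x)-\nabla\ell(\theta^*,x)\|_*^2\le2L\big[\ell(\theta,x)-\ell(\theta^*,x)-\nabla\ell(\theta^*,x)^\top(\theta-\theta^*)\big].$$

By (C), the right side has mean at most $\frac32L\|\theta-\theta^*\|_{\mathbf H}^2$. Passing from $\theta$ to $\theta'$ changes the gradient by at most $2L\|\zeta\|_*/m$. The left side of (N) is therefore at most $3L\|\theta-\theta^*\|_{\mathbf H}^2+8L^2\tau/m^2$.

**Example 2.** Let $q$ be the density of $e$. Then $\nabla^2f(\theta)=2\,\mathbb E[q(a^\top(\theta-\theta^*))aa^\top]$ and $\tau=d/(2q(0))$. The bound on $\beta$ follows from the Lipschitz property of $q$ and Hölder's inequality.

In (N), the gradient at $\theta'$ can differ from the gradient at $\theta^*$ only if $|e|\le|a^\top(\theta-\theta^*)|+2\|a\|_*^2/m$. The difference has norm at most $2\|a\|_*$. Since $q$ is bounded and $\mathbb E\|a\|_*^4=O(d^2)$, the left side of (N) is $O(dr+d^2/m)$, where $r=\|\theta-\theta^*\|_{\mathbf H}$. To conclude, use $2dr\le\sqrt{d/N}\,(d+Nr^2)$. ∎

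### A.2 Proof of Proposition 1

Discard the samples of weight zero, leaving $n\le N$ samples. All norms in this proof are Euclidean.

**Construction.** Put $\eta=p^2/32$ and $M=\lceil5N^2/\eta\rceil$. Let $x$ be uniform on the $2M$ vectors $\pm e_1,\dots,\pm e_M$ of $\mathbb R^M$.

Call a tuple $T=(x_1,\dots,x_n)$ *admissible* if its entries are pairwise orthogonal. Its *support* $S(T)$ is the set of its entries, and we write $z_T=\sum_ip_ix_i$. For admissible tuples, $p\le\|z_T\|\le1$, and $\|z_T-z_{T'}\|\ge p$ whenever the supports differ. The sample is admissible with probability at least $1-N^2/(2M)\ge0.99$.

Assign to each support $S$ a unit vector $v_S\in\mathbb R^{d'}$ such that $|\langle v_S,v_{S'}\rangle|\le\eta/2$ for $S\ne S'$. By Hoeffding's inequality, random sign vectors achieve this with $d'=O(\eta^{-2}N\log M)$. On the orthogonal sum $\mathbb R^M\oplus\mathbb R^{d'}$, define

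$$k_T(s)=\eta+\langle s,v_{S(T)}\rangle-\tfrac14\|s-z_T\|^2,\qquad\Phi_x(s)=\tfrac12\|s\|^2+\max\Big\{0,\max_{T:\,x\in S(T)}k_T(s)\Big\},$$

where $T$ ranges over admissible tuples. The function $\Phi_x$ is a maximum of $\frac12$-strongly convex quadratics. Its conjugate $\psi_x=\Phi_x^*$ is therefore finite and convex, with a $2$-Lipschitz gradient.

Let $\Lambda=4/\eta$. Write the parameter as $\theta=(y,u/\sqrt\Lambda)$ with $y\in\mathbb R$, and set

$$\ell(\theta,x)=\tfrac12(y-1)^2+\psi_x(u)-\langle x,u\rangle.$$

**Noise and curvature.** Let $U_x$ be the open set on which $k_T<0$ for all $T$ with $x\in S(T)$. On $U_x$ we have $\nabla\Phi_x(s)=s$, and hence $\nabla\psi_x(s)=s$. Also $0\in U_x$, because $\eta<p^2/4$, and $\psi_x(0)=0$.

It follows that $\theta^*=(1,0)$, $\mathbf H=\operatorname{diag}(1,\Lambda\mathbf I)$ and $\tau=1$, and that the losses are $2$-smooth. Since $D^2\le2$ and $\Lambda=128/p^2$, the bound on $J_0$ holds.

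To check (C), fix $s=(w,v)$. Call a support $S$ *active* if $k_T(s)\ge0$ for some $T$ with that support. At most one support has a tuple with $\|w-z_T\|<p/2$. Every other active support satisfies

$$\langle v,v_S\rangle\ge\tfrac14\|v\|^2+\eta\ge\sqrt\eta\,\|v\|,$$

and in particular $v\neq0$. If there are $q$ such supports, summing gives $q^2\eta\le\|\sum_Sv_S\|^2\le q+q^2\eta/2$, so $q\le2/\eta$. There are thus at most $3/\eta$ active supports, and

$$\mathbb P(s\notin U_x)\le\frac{3N}{2\eta M}\le\frac1{3N}.$$

The map $\nabla\psi_x-\mathrm{id}$ is $3$-Lipschitz and vanishes on the open set $U_x$. Integrating its derivative along a segment and averaging over $x$ shows that its mean is $(1/N)$-Lipschitz. This is (C).

**The minimizer.** If $\lambda>1$, then $\hat y=1/(1+\lambda)<1/2$, and the excess risk is at least $1/8$.

Now let $\lambda\le1$, and let the sample be an admissible tuple $T$ with support $S$. The component $\hat u$ minimizes

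$$G(u)=\sum_ip_i\psi_{x_i}(u)-\langle z_T,u\rangle+\frac\lambda{2\Lambda}\|u\|^2.$$

For $x\in S$, the inequality $\Phi_x\ge\frac12\|\cdot\|^2+k_T$ gives $\psi_x(z_T+v_S)\le\frac12\|z_T\|^2-\eta$. Hence

$$G(\hat u)\le G(z_T+v_S)\le-\tfrac12\|z_T\|^2-\tfrac34\eta.$$

At $s=z_T-\eta v_S$, every $k_{T'}(s)$ is nonpositive. Indeed, it equals $-\frac14\|s-z_{T'}\|^2$ if $S(T')=S$, and it is at most $2\eta-p^2/4$ otherwise. So $\psi_x(u)\ge\langle s,u\rangle-\frac12\|s\|^2$ for all $x$ and $u$, which gives

$$G(u)\ge-\tfrac12\|z_T\|^2-\eta\langle v_S,u\rangle-\tfrac12\eta^2.$$

Together these bounds yield $\|\hat u\|\ge\frac34-\frac\eta2\ge\frac23$. By (C), the part of $f$ that depends on $u$ is at least $\frac{1-\beta}2\|\hat u\|^2\ge\frac16$ at $\hat u$, while its minimum is zero. This bounds the excess risk. For uniform weights, the corresponding part of $\hat f$ is at most $G(\hat u)<0$, which bounds the gap. ∎

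### A.3 Proof of Theorem 2

Take $c_0\le1/4$. Then (4) implies $\beta\le\frac12$, $Jm\le N/2$ and $\omega N/m\le1$.

#### A.3.1 Normalization

Change coordinates so that $\theta^*=0$ and $\mathbf H=\mathbf I$. Both $\|\cdot\|_{\mathbf H}$ and $\|\cdot\|_*$ become the Euclidean norm $\|\cdot\|$. The ridge term becomes a quadratic $\rho\ge0$. By (3), $\rho$ is $2^{-J}$-strongly convex, and every random vector $t$ with $\mathbb E\|t\|^2\le\tau/N$ satisfies

$$\mathbb E\rho(t)\le\lambda D^2\le\tau/N^2.\tag{5}$$

Remove the affine part of each loss by setting

$$h(\theta,x)=\ell(\theta,x)-\ell(0,x)-\langle\nabla\ell(0,x),\theta\rangle,\qquad g(\theta,x)=\nabla\ell(\theta,x)-\nabla\ell(0,x).$$

Then $g$ is a subgradient of $h$, and $0\le h(\theta,x)\le\langle g(\theta,x),\theta\rangle$.

Let $\varphi=\mathbb Eh(\cdot,x)$. On $\mathcal B$ we have $\mathbb Eg=\nabla\varphi$. By (C), on $\mathcal B$ the function $\varphi$ is $\frac12$-strongly convex, its gradient is $\frac32$-Lipschitz, and

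$$\|\nabla\varphi(\theta)-\theta\|\le\beta\|\theta\|,\qquad\big|\varphi(\theta)-\tfrac12\|\theta\|^2\big|\le\tfrac\beta2\|\theta\|^2.\tag{6}$$

By (N), every $\theta\in\mathcal B$ satisfies

$$\sqrt{\operatorname{Var}h(\theta,x)}\le\omega\|\theta\|\sqrt{\tau+N\|\theta\|^2}\le\frac{\omega\,(\tau+N\|\theta\|^2)}{\sqrt N}.\tag{7}$$

Finally, let $\tilde\Omega=\Omega+\langle\nabla f(0),\cdot\rangle$. By optimality of $\theta^*$, this function is minimized at $0$.

#### A.3.2 An affine minorant at a point that depends on the data

**Lemma 7.** *Let $x_1,\dots,x_s$ be independent samples, with $s\ge m$. Let $\bar\zeta$ and $\hat h$ be the averages of $\zeta(x_i)$ and $h(\cdot,x_i)$. Let $Y:\mathbb R^d\to\mathcal B$ be a random $2$-Lipschitz map that is independent of these samples. Put*

$$y=Y(\bar\zeta),\qquad\sigma^2=\tau+N\,\mathbb E\|y\|^2,\qquad\nu=\omega\sigma^2/s,$$

*and assume $\sigma<\infty$. Then there is a random affine function $A\le\hat h$ such that*

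- *(a) $\mathbb E[\hat h(y)-A(y)]\lesssim\nu$,*
- *(b) $\mathbb E\|\nabla A-\nabla\varphi(y)\|^2\lesssim\nu$,*
- *(c) $\mathbb E|A(y)-\varphi(y)|\lesssim\nu+\sqrt{\nu\sigma^2/N}$.*

*Proof.* Let $K=\lceil1/\omega\rceil$, so that $K\le s$ and $K\le2/\omega$. Partition the samples into folds $I_1,\dots,I_K$ of nearly equal sizes $s_k\le2\omega s$, and set $\pi_k=s_k/s$. Writing $\zeta_i=\zeta(x_i)$, define

$$y_k=Y\Big(\bar\zeta-\frac1s\sum_{i\in I_k}\zeta_i\Big),\qquad y^i=Y\Big(\bar\zeta-\frac{\zeta_i}s\Big).$$

The point $y_k$ is independent of fold $k$. For $i\in I_k$, the pair $(y^i,y_k)$ is independent of $x_i$. The $\zeta_i$ are independent and centered, so for $i\in I_k$,

$$\mathbb E\|y-y_k\|^2\le\frac{8\omega\tau}s,\qquad\mathbb E\|y^i-y_k\|^2\le\frac{8\omega\tau}s,\qquad\|y-y^i\|\le\frac{2\|\zeta_i\|}s.\tag{8}$$

Since $\omega N/s\le1$, both $\tau+N\mathbb E\|y_k\|^2$ and $\tau+N\mathbb E\|y^i\|^2$ are $\lesssim\sigma^2$. Apply (N) conditionally, first at $\theta=y_k$, and then at $\theta=y^i$ with $\theta'=y$. For $i\in I_k$ this gives

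$$\mathbb E\|g(y_k,x_i)\|^2\lesssim\omega^2\sigma^2,\qquad\mathbb E\|g(y,x_i)\|^2\lesssim\omega^2\sigma^2.\tag{9}$$

Let $\hat h_k$ and $\hat g_k$ be the averages of $h(y_k,x_i)$ and $g(y_k,x_i)$ over $i\in I_k$. Define

$$A(\theta)=\sum_k\pi_k\big[\hat h_k+\langle\hat g_k,\theta-y_k\rangle\big].$$

By convexity, $A\le\hat h$.

*(a)* For $i\in I_k$, convexity gives $h(y,x_i)\le h(y^i,x_i)+\langle g(y,x_i),y-y^i\rangle$. Therefore

$$\begin{aligned}h(y,x_i)-h(y_k,x_i)-\langle g(y_k,x_i),y-y_k\rangle\le{}&\big[h(y^i,x_i)-h(y_k,x_i)-\langle g(y_k,x_i),y^i-y_k\rangle\big]\\&+\langle g(y,x_i)-g(y_k,x_i),\,y-y^i\rangle.\end{aligned}$$

Averaging the bracket over $x_i$ gives $\varphi(y^i)-\varphi(y_k)-\langle\nabla\varphi(y_k),y^i-y_k\rangle$. This is at most $\frac34\|y^i-y_k\|^2$, which has mean $\lesssim\nu$. By (8), (9) and Cauchy–Schwarz, the last term has mean $\lesssim\omega\sigma\sqrt\tau/s\le\nu$. Averaging over $i$ proves (a).

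*(b)* Given $y_k$, the vector $\hat g_k$ is an average of $s_k$ independent vectors with mean $\nabla\varphi(y_k)$. By (9),

$$\sum_k\pi_k\,\mathbb E\|\hat g_k-\nabla\varphi(y_k)\|^2\lesssim\frac{K\omega^2\sigma^2}s\lesssim\nu.\tag{10}$$

By (8), we also have $\mathbb E\|\nabla\varphi(y_k)-\nabla\varphi(y)\|^2\lesssim\nu$. Since $\nabla A=\sum_k\pi_k\hat g_k$, Jensen's inequality proves (b).

*(c)* Expanding $\varphi$ around each $y_k$ gives

$$|A(y)-\varphi(y)|\le\sum_k\pi_k\Big[|\hat h_k-\varphi(y_k)|+\|\hat g_k-\nabla\varphi(y_k)\|\,\|y-y_k\|+\tfrac34\|y-y_k\|^2\Big].$$

By (8) and (10), the last two terms contribute $\lesssim\nu$ in expectation. By (7), $\mathbb E|\hat h_k-\varphi(y_k)|\lesssim\omega\sigma^2/\sqrt{Ns_k}$. Since $\sum_k\pi_ks_k^{-1/2}\le\sqrt{K/s}$, the first term contributes $\lesssim\sigma^2\sqrt{\omega/(Ns)}=\sqrt{\nu\sigma^2/N}$. ∎

#### A.3.3 Replacing one block at a time

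Let $h_j$ and $\bar\zeta_j$ be the averages of $h(\cdot,x_i)$ and $\zeta(x_i)$ over block $j$. The normalized block weights are

$$b_0=\frac{N-Jm}W,\qquad b_j=\frac{2^{-j}m}W\quad(1\le j\le J).$$

They sum to one, and $N/2\le W\le N$. Put $a_j=\sum_{i\ge j}b_i$ and $u=\sum_jb_j\bar\zeta_j$. For $0\le j\le J+1$, define

$$F_j=\sum_{i<j}b_ih_i+a_j\varphi+\langle u,\cdot\rangle+\tilde\Omega+\rho,\qquad\theta_j=\arg\min_{\mathcal B}F_j.$$

Up to an additive constant, $F_{J+1}$ is the objective in (2).

On $\mathcal B$, the function $a_j\varphi+\rho$ is strongly convex with modulus $\mu_j=a_j/2+2^{-J}$. We have $a_0=1$, and $a_j=(2^{1-j}-2^{-J})m/W$ for $j\ge1$. Hence

$$\mu_0\ge\tfrac12,\qquad\mu_j\ge2^{-j}m/W\quad(1\le j\le J+1).\tag{11}$$

Fix $0\le j\le J$. Block $j$ enters $F_j$ only through the linear term $b_j\langle\bar\zeta_j,\cdot\rangle$. The minimizer of a $\mu$-strongly convex function is $(1/\mu)$-Lipschitz in a linear perturbation, and $b_j/\mu_j\le2$ by (11). So $\theta_j=Y(\bar\zeta_j)$ for a $2$-Lipschitz map $Y$ that is independent of block $j$.

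Provided $\theta_j$ is square integrable, Lemma 7 supplies an affine function $A_j\le h_j$. Write

$$\delta_j=h_j(\theta_j)-A_j(\theta_j),\qquad e_j=\nabla A_j-\nabla\varphi(\theta_j),\qquad\Delta_j=\theta_{j+1}-\theta_j.$$

We have $F_j=Q+b_j\varphi$ and $F_{j+1}=Q+b_jh_j$ for a function $Q$ that is $\mu_{j+1}$-strongly convex on $\mathcal B$. By first-order optimality, $\theta_j$ also minimizes $Q+b_j\langle\nabla\varphi(\theta_j),\cdot\rangle$ over $\mathcal B$. Thus

$$Q(\theta_{j+1})-Q(\theta_j)\ge-b_j\langle\nabla\varphi(\theta_j),\Delta_j\rangle+\frac{\mu_{j+1}}2\|\Delta_j\|^2.$$

On the other hand, the optimality of $\theta_{j+1}$ and the inequality $A_j\le h_j$ give

$$Q(\theta_{j+1})-Q(\theta_j)\le b_j\big[h_j(\theta_j)-h_j(\theta_{j+1})\big]\le b_j\big[\delta_j-\langle\nabla A_j,\Delta_j\rangle\big].$$

With $\kappa_j=2b_j/\mu_{j+1}$, these two bounds imply $\|\Delta_j\|^2\le\kappa_j\delta_j+\kappa_j\|e_j\|\|\Delta_j\|$, and so

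$$\|\Delta_j\|^2\le2\kappa_j\delta_j+\kappa_j^2\|e_j\|^2.$$

By (11), $\kappa_0\le4N/m$, and $\kappa_j\le4$ for $j\ge1$. Set $\sigma_j^2=\tau+N\mathbb E\|\theta_j\|^2$. Parts (a) and (b) of Lemma 7 yield

$$\mathbb E\|\Delta_0\|^2\lesssim\frac{N^2}{m^2}\cdot\frac{\omega\sigma_0^2}N,\qquad\mathbb E\|\Delta_j\|^2\lesssim\frac{\omega\sigma_j^2}m\quad(1\le j\le J).\tag{12}$$

#### A.3.4 Comparison with the oracle

From here on, $\bar\zeta$ denotes the unweighted average of all $N$ vectors $\zeta(x_i)$, so $\mathbb E\|\bar\zeta\|^2=\tau/N$. The oracle $\theta^\circ$ minimizes $\frac12\|\cdot\|^2+\langle\bar\zeta,\cdot\rangle+\tilde\Omega$. Let $t$ minimize the same function over $\mathcal B$. Both minimizers are $1$-Lipschitz in $\bar\zeta$ and vanish when $\bar\zeta=0$. Hence both have norm at most $\|\bar\zeta\|$.

Optimality of $t$ gives $\tilde\Omega(\theta_0)-\tilde\Omega(t)\ge-\langle t+\bar\zeta,\theta_0-t\rangle$. Combine this with $F_0(\theta_0)\le F_0(t)$, the strong convexity of $\varphi$, and $\rho\ge0$. We obtain

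$$\tfrac14\|\theta_0-t\|^2\le\|\nabla\varphi(t)-t+u-\bar\zeta\|\,\|\theta_0-t\|+\rho(t).$$

Since $w_i^2\le w_i$,

$$\mathbb E\|u-\bar\zeta\|^2=\tau\Big(\frac{\sum_iw_i^2}{W^2}-\frac1N\Big)\le\tau\Big(\frac1W-\frac1N\Big)\le\frac{2Jm}N\cdot\frac\tau N.$$

Together with (5) and (6), this gives

$$\mathbb E\|\theta_0-t\|^2\lesssim\Big(\beta^2+\frac{Jm}N\Big)\frac\tau N.\tag{13}$$

In particular, $\theta_0$ is square integrable. By induction using (12), so is every $\theta_j$.

Let $\sigma^2=\max_j\sigma_j^2<\infty$. Minkowski's inequality, (12) and (13) give

$$\max_j\mathbb E\|\theta_j-t\|^2\lesssim\varepsilon^2\sigma^2/N.$$

It follows that $\sigma^2\le3\tau+O(\varepsilon^2)\sigma^2$. If $c_0$ is small enough, then $\sigma^2\le6\tau$, and therefore

$$\max_j\mathbb E\|\theta_j-t\|^2\lesssim\varepsilon^2\frac\tau N,\qquad\max_j\mathbb E\|\theta_j\|^2\lesssim\frac\tau N.\tag{14}$$

Let $\mathcal E$ be the event that $\|\bar\zeta\|$ and $\|\theta_{J+1}-t\|$ are both less than $\frac R2\sqrt{\tau/N}$. By Markov's inequality, $\mathbb P(\mathcal E^c)\lesssim R^{-2}$.

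On $\mathcal E$, we have $t=\theta^\circ$, and $\theta_{J+1}$ lies in the interior of $\mathcal B$. A local minimizer of a strongly convex function is its unique global minimizer, so $\theta_{J+1}=\hat\theta$ on $\mathcal E$. The theorem now follows from (14). ∎

### A.4 Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Put $k=(N/L)^{1/6}$. Then $N/m$ is within a factor of two of $k$, and Example 1 gives $\omega\lesssim k^{-3}$. Since $J\le k$,

$$\varepsilon^2\lesssim\beta^2+\frac Jk+\frac{J^2}{k^2}+\frac1k\lesssim\beta^2+\frac Jk.\qquad∎$$

**Proposition 4.** Let $q=(1-1/L)^N$, so that $q\ge e^{-2N/L}$, and let $M=\lceil2/q\rceil$. For $v^*\in\{\pm1\}^M$, consider the loss

$$\tfrac12(y-\xi)^2+\frac L2\sum_{k=1}^MB_k(v_k-v_k^*)^2,\qquad(y,v)\in\mathbb R\times\mathbb R^M.$$

Here $\xi$ is standard normal and the $B_k$ are Bernoulli variables with mean $1/L$, all independent. A sample reveals this function.

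The losses are $L$-smooth, $f$ is quadratic with $\mathbf H=\mathbf I$, and $\tau=1$. Moreover $D^2\le M+1\le4/q$, which gives the bound on $J_0$.

Draw $v^*$ uniformly. With probability $1-(1-q)^M\ge1-e^{-2}$, some coordinate has $B_k=0$ in all $N$ samples. For the first such coordinate, $v_k^*$ is uniform given the data. Any estimator then has $|\hat v_k-v_k^*|\ge1$ with conditional probability at least $\frac12$. Since $(1-e^{-2})/2>0.4$, the claim holds for some fixed $v^*$. ∎

### A.5 Proof of Theorem 5

We keep the notation of Section A.3 and write $z=\theta_{J+1}$ and $r^2=\tau/N$. On $\mathcal E$ we have $\hat\theta=z$ and $t=-\bar\zeta$. Also $Z=\|\bar\zeta\|^2$.

**Expected loss.** We have $f(z)-f(0)=\varphi(z)$. By (6), (14) and Cauchy–Schwarz,

$$\mathbb E\big[|\varphi(z)-\tfrac12Z|;\mathcal E\big]\lesssim\varepsilon r^2,\qquad\mathbb E\big[|\langle\bar\zeta,z\rangle+Z|;\mathcal E\big]\lesssim\varepsilon r^2.\tag{15}$$

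The first inequality is the bound on $r_1$.

**Training loss.** We have

$$\hat f(z)-\hat f(0)=\langle\bar\zeta,z\rangle+\Big(1-\frac{Jm}N\Big)h_0(z)+\frac mN\sum_{j=1}^Jh_j(z).$$

Recall that $Jm/N\le\varepsilon^2$ and $\mathbb E\varphi(z)\lesssim r^2$. In view of (15), it suffices to prove

$$\mathbb E|h_0(z)-\varphi(z)|\lesssim\varepsilon r^2,\qquad\mathbb Eh_j(z)\lesssim r^2\quad(1\le j\le J).\tag{16}$$

For every block, the quantity $\nu$ in Lemma 7 is $\lesssim\omega\tau/m\le\varepsilon^2r^2$. Set $\gamma_j=|h_j(\theta_j)-\varphi(\theta_j)|$. Parts (a) and (c) of the lemma give $\mathbb E\gamma_j\lesssim\varepsilon r^2$.

Let $V_j=\min_{\mathcal B}F_j$. Evaluating $F_{i+1}$ at $\theta_i$ gives $V_{i+1}\le V_i+b_i\gamma_i$. Evaluating $F_j$ at $z$ gives $V_j\le V_{J+1}-\sum_{i\ge j}b_i(h_i(z)-\varphi(z))$. Since every $h_i$ is nonnegative, these inequalities imply

$$b_jh_j(z)\le a_j\varphi(z)+\sum_{i\ge j}b_i\gamma_i\qquad(0\le j\le J).$$

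For $j\ge1$ we have $a_j\le2b_j$, which proves the second part of (16). For $j=0$ we have $a_0=1$ and $b_0\ge1-Jm/N$, so

$$\mathbb E\big(h_0(z)-\varphi(z)\big)_+\lesssim\varepsilon r^2.$$

In the other direction, $h_0\ge A_0$ gives

$$\varphi(z)-h_0(z)\le|A_0(\theta_0)-\varphi(\theta_0)|+\|e_0\|\,\|z-\theta_0\|+\tfrac34\|z-\theta_0\|^2.$$

By parts (b) and (c) of Lemma 7 and by (14), the right side has mean $\lesssim\varepsilon r^2$. This proves the first part of (16). ∎

### A.6 Proof of Proposition 6

We use the coordinates of Section A.3. For each split, the two halves are independent samples of size $N/2$. Let $\bar\zeta^\pm$ be their mean gradients at $0$, and let $z^\pm$ be their tapered minimizers restricted to $\mathcal B$. Let $\mathcal E'$ be the intersection of the $2B$ events from Theorem 2. On $\mathcal E'$ we have $z^\pm=\hat\theta^\pm$ for every split.

Write $X\simeq X'$ if $\mathbb E[|X-X'|;\mathcal E']\lesssim\varepsilon\tau/N$. By Theorem 5,

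$$\hat f^+(z^+)-\hat f^+(0)\simeq-\tfrac12\|\bar\zeta^+\|^2.$$

The point $z^+$ is independent of the other half. By (7) and (14), the average of $h(z^+,x_i)$ over that half differs from $\varphi(z^+)$ by $\lesssim\omega\tau/N$ in mean. Since $\omega\le\varepsilon$, (14) and (15) give

$$\hat f^-(z^+)-\hat f^-(0)\simeq\langle\bar\zeta^-,z^+\rangle+\varphi(z^+)\simeq-\langle\bar\zeta^-,\bar\zeta^+\rangle+\tfrac12\|\bar\zeta^+\|^2.$$

The same relations hold with the halves exchanged. The values at $0$ cancel in $T$, leaving

$$T\simeq\tfrac14\|\bar\zeta^+-\bar\zeta^-\|^2=\frac1{N^2}\sum_{i=1}^{N/2}\|\xi_i\|^2+\frac1{N^2}\sum_{i\ne j}s_is_j\langle\xi_i,\xi_j\rangle.$$

Here $s_i\in\{\pm1\}$ is the coin for pair $i$, and $\xi_i$ is the difference of the two values of $\zeta$ in that pair. Thus $\mathbb E\|\xi_i\|^2=2\tau$ and $\mathbb E\|\xi_i\|^4\le16\chi\tau^2$.

The first term on the right is the same for all splits. It has mean $\tau/N$ and variance at most $8\chi\tau^2/N^3$. The second term has mean zero and variance at most $2\tau^2/N^2$, and it is uncorrelated across splits. Averaging over the $B$ splits completes the proof. ∎
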